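# How Many Myopic Agents Does Human-in-the-loop Learning Need? A Sharp Bound for Regular Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Duan regulate human-in-the-loop learning (HILL) by scheduling when agents may exchange reviews, and they find an asymptotically optimal schedule for myopic agents. We ask how much better a platform can do by committing to arbitrary private messages, still without payments. As in their model, the same $N$ myopic agents return in every slot, and options have fixed rewards drawn independently from a known prior on $[0,1]$. We call the prior regular if its upper tail is doubling and 1 is a non-isolated point of its support. For every regular prior, we determine the least $N$ that can find an $\varepsilon$-optimal option with probability $1-\delta$, up to a factor $1+o(1)$ as $\varepsilon,\delta\to0$. The lower bound covers all mechanisms and all horizons, and an explicit mechanism matches it within $\lceil\ln(1/\delta)\rceil$ slots.

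For uniform rewards the answer is $\varepsilon^{-1}\min\{\ln\ln(1/\delta),\ln(1/\varepsilon)\}$, whereas schedules need $\ln(1/\delta)/(2\varepsilon)$ agents. If the prior has an atom at 1 and a polynomial tail below it, the optimal long-run welfare loss is $e^{-(c+o(1))N^2}$ for an explicit $c$, whereas the best schedule loses $e^{-\Theta(N)}$.

**Keywords:** incentivized exploration, returning agents, communication restriction, lower bounds

## 1 Introduction

Review and navigation platforms learn about restaurants, hotels and routes only when their users try them. Users who already know a decent option see little reason to try another, so a platform that publishes everything soon stops learning. Hu and Duan [1] respond by switching communication off during pre-announced windows. For myopic agents, they prove that one initial window is asymptotically as good as any such schedule. This leaves open how good schedules are among all the mechanisms that a platform could use.

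The main alternative is to recommend options without showing the evidence. Kremer et al. [2] and Mansour et al. [3] hide exploration among recommendations of options known to be good, and Che and Hörner [4] study a related policy in continuous time. Cohen and Mansour [5] give an optimal policy for deterministic rewards with limited support. Sellke and Slivkins [6] study how many agents are needed to explore finitely many arms. In all these works each agent acts once, so one good option can subsidize exploration by any number of newcomers. In HILL the agents return. An agent who has been shown a good option keeps it, and every improvement makes her harder to persuade.

Recent work relaxes the classical model in other directions. Barnea et al. [7] sustain collaboration among forward-looking agents by threatening to withhold future information, a threat that does not affect myopic agents. Banihashem et al. [8] prove learning failures when agents control short episodes and see the full history. Chakarov et al. [9] allow one-time agents to hold outside information. These results do not give the number of returning myopic agents that a platform needs.

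We determine this number for regular priors (Section 2.1), in the deterministic-reward model of [1] with myopic agents. We make three contributions.

- *A lower bound for all payment-free mechanisms.* In Section 3 we find a supermartingale that limits how much disappointment a myopic agent can be led into. It bounds the failure probability of every mechanism, whatever its messages and horizon.

- *A matching mechanism.* In Section 4 we give each agent a private recommendation about once every $\ln\frac1{1-m}$ slots, where $m$ is her best reward so far. Each agent complies because the others have probably made a discovery since her last recommendation. The mechanism uses the hidden exploration of [2, 3] and delayed release of news in the spirit of Ely [10]. The new ingredient is the pacing, which matches the lower bound to first order for every regular prior.

- *Separations from schedules.* In Section 5 we evaluate the bound and obtain the table below. For Beta priors, as used in [1], the gain in reliability is unbounded, while the gain in expected loss is at most a constant factor. For the priors in the last two rows, the expected loss itself decays at a faster rate.

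| Prior | Quantity | Best schedule | Best mechanism |
|---|---|---|---|
| Uniform | agents needed | $\sim\frac1{2\varepsilon}\ln\frac1\delta$ | $\sim\frac1\varepsilon\min\{\ln\ln\frac1\delta,\ln\frac1\varepsilon\}$ |
| Mass $q_0$ at 1, tail $\Theta(x^\beta)$ below it | long-run loss | $e^{-\Theta(N)}$ | $(1-q_0)^{(4\beta+o(1))N^2}$ |
| Atomless, tail $1/(1+\ln\frac1x)$ | long-run loss | $e^{-\Theta(N^{1/2})}$ | $e^{-\Theta(N^{2/3})}$ |

## 2 System Model and Problem Formulation

This section recalls the HILL model, enlarges its class of mechanisms, and defines the quantity that governs our bounds.

### 2.1 System Model with General Mechanisms

There are $N$ agents, slots $t=0,\dots,T$, and an unlimited supply of options. Each option has a fixed reward, drawn independently from a commonly known, non-degenerate distribution $F$ on $[0,1]$. For $X\sim F$, write
$$\mu=\mathbb E X,\qquad p=\mathbb P(X\ge\mu),\qquad q(x)=\mathbb P(X\ge1-x).$$

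In each slot, every agent chooses one option and observes its reward. An option is *fresh* if nobody has tried it. Option labels carry no information, and an agent who picks an unfamiliar option on her own gets a fresh one. As in [1], simultaneous explorations concern distinct options. We may therefore give each agent $n$ an independent i.i.d. *stack* $X_{n,1},X_{n,2},\dots$, whose $k$-th entry is the reward of the $k$-th fresh option she tries.

The platform observes all choices and rewards, since myopic agents report truthfully [1]. A *mechanism* is a publicly committed, possibly randomized rule that sends each agent a private message before each slot, based on the history. There are no payments, and agents communicate only through the platform. Each agent remembers her messages and rewards, and maximizes her conditional expected reward in the current slot.

A *schedule* is a mechanism of the kind studied in [1]. It publishes all observations at the end of certain predetermined slots and is otherwise silent. Under a schedule, an agent explores exactly when her best known reward is below $\mu$.

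We call $F$ *regular* if it satisfies two conditions.

- **(A1)** $\mathbb P(1-x\le X<1)>0$ for all $x>0$.
- **(A2)** For some $\kappa\in(0,1]$, $q(x/2)\ge\kappa\, q(x)$ for all $x\in(0,1]$.

All Beta priors are regular. So is every prior that satisfies (A1) and has an atom at 1.

### 2.2 Problem Formulation

Fix $\varepsilon\in[0,1-\mu)$ with $q:=q(\varepsilon)>0$, and put $\lambda=-\ln(1-q)$. An option is *good* if its reward is at least $1-\varepsilon$, and *bad* otherwise. A mechanism *fails* if no agent ever tries a good option. Let $N^*(\varepsilon,\delta)$ be the least $N$ for which some mechanism, with some horizon, fails with probability at most $\delta$.

Let $V$ be the expected total reward, which is the objective of [1]. The regret per agent is $R=T+1-V/N$. The optimal *long-run loss* $\rho_N$ is the infimum of $R/(T+1)$ over mechanisms and horizons. Restricting to schedules defines $N^{\rm sch}$ and $\rho_N^{\rm sch}$. Every mechanism satisfies
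$$R\ge(T+1)\,\varepsilon\,\mathbb P(\text{failure}).\tag{1}$$

Our bounds depend on the prior through a single sequence of draws. Under $\mathbb P'$, let $X_1,X_2,\dots$ be i.i.d. from $F$ conditioned on being bad. Set
$$A_j=\ln\frac1{1-X_j},\qquad B_j=\max_{i\le j}A_i,\qquad Z_k=\sum_{j\le k}B_j,$$
and for $z\ge0$ define
$$\nu(z)=\min\{k:Z_k>z\},\qquad g(z)=-\ln\mathbb E' e^{-\lambda\nu(z)}.\tag{2}$$

Think of $B_j$ as the cost of draw $j$. Since
$$e^{-g(z)}=\sum_k(1-q)^k\,\mathbb P'(\nu(z)=k),$$
this quantity is the probability that a stack contains only bad entries up to and including the one that takes the total cost above $z$. The function $g$ depends on $\varepsilon$, and $g\ge\lambda$.

Replacing the cost $B_j$ by $B_j-A_j$ defines $Z^-,\nu^-,g^-$. Replacing it by $B_j+C$, for a constant $C>0$, defines $Z^+,\nu^+,g^+$. The same interpretation applies to both.

## 3 Lower Bounds for Myopic Agents

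We first record the limit of schedules, and then bound what any mechanism can achieve.

### 3.1 Analysis of Existing Communication Schedules

**Lemma 3.1.** *The infimum of the failure probability over schedules is $(1-q/p)^N$. Hence, when $q<p$,*
$$N^{\rm sch}(\varepsilon,\delta)=\frac{\ln(1/\delta)}{-\ln(1-q/p)}+O(1).$$
*Moreover,*
$$\rho_N^{\rm sch}=\int_0^{1-\mu}\bigl(1-q(x)/p\bigr)^N\,dx.\tag{3}$$

Appendix A contains the proof. A schedule obtains at most one above-average draw from each agent, however unlucky the community has been.

### 3.2 Lower Bound for Arbitrary Mechanisms

A general mechanism can concentrate exploration on unlucky histories. It can also recommend known mediocre options as decoys, so that an agent never learns which of her options were fresh. We therefore use a potential that depends only on what she has experienced.

Fix an agent with rewards $r_0,r_1,\dots$. Let $m_t=\max\{\mu,r_0,\dots,r_{t-1}\}$, and define her accumulated *disappointment* by
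$$D_t=\prod_{s<t}\frac{1-r_s}{1-m_{s+1}},$$
with $0/0=1$. Every factor is at least 1. Put $K=(1-\mu)/\mathbb E(\mu-X)^+$.

**Lemma 3.2.** *Under any mechanism, $(1-m_t)D_t$ is a supermartingale. For every $z\ge0$, the expected number of fresh options that the agent tries in slots with $D_t\ge e^z$ is at most $Ke^{-z}$.*

**Proposition 3.3.** *For every prior, mechanism, horizon and $z\ge0$,*
$$\mathbb P(\text{failure})\ge e^{-Ng^-(z)}-NKq\,e^{-z}.\tag{4}$$

Appendix B proves both statements. The first term in (4) is the probability that every stack exhausts a budget $z$ before showing a good option. The second term bounds what the platform can gain by pushing agents past that budget.

## 4 Asymptotically Optimal Recommendation Mechanism

This section constructs a mechanism and shows that it meets the bound (4) to first order.

### 4.1 Paced Recommendations

Let $\bar r=\mathbb E[X\mid X\ge1-\varepsilon]$. An agent whose best reward is $m<1-\varepsilon$ waits
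$$d(m)=1+\left\lfloor\ln\frac{\bar r-\mu}{\bar r-\max\{m,\mu\}}\right\rfloor\tag{5}$$
slots for her next recommendation.

Suppose that agent $n$ were only ever sent to fresh options. Until her first good entry, she would read her stack in the *planned slots*
$$s_{n,1}=0,\qquad s_{n,k+1}=s_{n,k}+d\Bigl(\max_{j\le k}X_{n,j}\Bigr).$$
Let $h_n$ be one plus the planned slot of her first good entry, and put $S(t)=\mathbb P(h_n>t)^{N-1}$. This function depends only on $F$, $\varepsilon$ and $N$.

---

**Algorithm 1: Paced recommendations with deadline $H$**

1. In slot 0, every agent tries a fresh option.
2. If an agent tries an option new to her in slot $s$ and her best reward is then $m<1-\varepsilon$, she is next *due* in slot $s+d(m)$. An agent who knows a good option is never due.
3. Let $\sigma$ be the first slot that begins with a good option known to the platform. Store that option, breaking ties by the finder's index. Privately draw $U$ uniformly between $S(\sigma)$ and $S(\sigma-1)$.
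4. In each slot $1\le t<H$, send every due agent one label. It is the stored option if $\sigma\le t$ and $U>e^{-t}$, and a fresh option otherwise. Send nothing to the other agents.
5. Before slot $H$, publish all observations.

---

**Proposition 4.1.** *Suppose that*
$$S(t)\le e^{-t}\qquad\text{for }t=1,\dots,H.\tag{6}$$
*When the other agents comply, each due agent strictly prefers to follow her recommendation. With probability at least $1-e^{-H}$, all agents use good options from slot $H$ on, and hence*
$$R\le H+(T+1)(\varepsilon+e^{-H}).\tag{7}$$
*Under (A2), with $C=1+\ln(2/\kappa)$, condition (6) holds whenever $(N-1)\,g^+(t-1)\ge t$ for $t=1,\dots,H$.*

Appendix C contains the proof. Condition (6) says that the other agents make a discovery no later, in distribution, than a geometric clock rings. The variable $U$ delays the news so that each agent faces exactly that clock. After she waits $d$ slots, her recommendation is fresh with probability $e^{-d}$, and (5) makes this risk acceptable.

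### 4.2 Matching the Lower Bound

The lower bound charges $B_j-A_j$ per draw, while the mechanism pays at most $B_j+C$. The difference is negligible, even on the rare stacks that dominate (2).

**Lemma 4.2.** *Assume (A1) and fix $C>0$. For all $z\ge0$ and $s\ge1$,*
$$g(sz)\le s\,g(z)+\lambda.\tag{8}$$
*As $\varepsilon\to0$ and $z\to\infty$, at arbitrary relative rates:*

1. *$g(z)/\lambda\to\infty$ and $g(z)/(\lambda z)\to0$;*
2. *$g^+(z)\ge(1-o(1))\,g(z)$;*
3. *$g^-(z)\le(1+o(1))\,g(z)$.*

Appendix D proves the lemma, which leads to our main result.

**Theorem 4.3.** *Assume (A1) and fix $\eta\in(0,1)$. There are $\varepsilon_0,z_0>0$, depending only on $F$ and $\eta$, such that the following hold whenever $\varepsilon\le\varepsilon_0$, $q(\varepsilon)>0$ and $z=\ln(1/\delta)\ge z_0$.*

*(a) If $N\le(1-\eta)z/g(z)$, every mechanism fails with probability greater than $\delta$, for every horizon.*

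*(b) If (A2) also holds and $N\ge(1+\eta)z/g(z)$, then Algorithm 1 with $H=\lceil z\rceil$ satisfies (6). With probability at least $1-\delta$, all agents use good options from slot $H$ on.*

*Thus, for every regular prior, as $\varepsilon,\delta\to0$,*
$$N^*(\varepsilon,\delta)=(1+o(1))\,\frac{\ln(1/\delta)}{g(\ln(1/\delta))}.$$

Appendix E contains the proof. The case $\varepsilon=0$ is included when $F$ has an atom at 1. In particular, decoys, richer messages and longer horizons cannot reduce the population that Algorithm 1 needs by any constant fraction.

## 5 Gains over Communication Schedules

We now evaluate Theorem 4.3 for three kinds of priors. Appendix F proves the corollaries.

**Corollary 5.1 (Beta-like priors).** *Suppose $q(x)=\Theta(x^\beta)$ for some $\beta>0$. As $\varepsilon,\delta\to0$,*
$$N^*(\varepsilon,\delta)=\frac{1+o(1)}{\beta q}\,\ln\min\Bigl\{\ln\frac1\delta,\frac1q\Bigr\},\qquad N^{\rm sch}(\varepsilon,\delta)=\frac{p+o(1)}{q}\ln\frac1\delta.$$

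The dependence on $\delta$ drops from logarithmic to doubly logarithmic, and eventually disappears. With uniform rewards, $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ agents suffice for every $\delta>0$.

For these priors, the order of the expected loss does not change. Lemma 3.2 with $z=0$ shows that a reward of at least $1-x$ is found with probability at most $NKq(x)$. By (1) and (3), both $\rho_N$ and $\rho_N^{\rm sch}$ are therefore $\Theta(N^{-1/\beta})$. The picture is different when some options earn the top score.

**Corollary 5.2 (an atom at the top).** *Suppose $\mathbb P(X=1)=q_0>0$ and $\mathbb P(1-x\le X<1)=\Theta(x^\beta)$ for some $\beta>0$. Put $c=4\beta\ln\frac1{1-q_0}$. As $N\to\infty$,*
$$\rho_N=e^{-(c+o(1))N^2},\qquad \rho_N^{\rm sch}=(1-q_0/p)^{(1+o(1))N}.$$
*For fixed $\eta\in(0,1)$ and large $T$:*

- *if $N\ge(1+\eta)\sqrt{(\ln T)/c}$, Algorithm 1 achieves $R\le\ln T+3$;*
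- *if $N\le(1-\eta)\sqrt{(\ln T)/c}$, every mechanism has $R\ge T^{\eta-o(1)}$;*
- *if $N=o(\ln T)$, every schedule has $R\ge T^{1-o(1)}$.*

The obstacle here is a near miss. With probability about $e^{-\beta a}$, an agent's first option falls short of perfect by only $e^{-a}$. A budget $z$ then buys only about $z/a$ draws from her. Balancing $\beta a$ against $\lambda z/a$ gives the constant $c$.

A separation in the rate does not require an atom.

**Corollary 5.3 (an example with a density).** *If $q(x)=1/(1+\ln(1/x))$, then $\rho_N=e^{-\Theta(N^{2/3})}$ and $\rho_N^{\rm sch}=e^{-\Theta(N^{1/2})}$.*

Finally, (A1) cannot be dropped from the lower bound. If 1 is an isolated atom and $\varepsilon=0$, the waits (5) are bounded by some $\bar d$, so $S(t)\le e^{-(N-1)\lambda t/\bar d}$. Then $N\ge1+\bar d/\lambda$ gives (6) for every $H$, and $\rho_N=0$. Under (A1), Theorem 4.3(a) and (1) give $\rho_N>0$ for every $N$.

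## 6 Conclusions

For myopic agents, deterministic rewards and a known regular prior, we have determined to first order how many agents HILL needs under the best payment-free mechanism. Paced private recommendations attain the bound. They need far fewer agents than the schedules of [1] to reach high reliability under Beta priors, and they make the long-run loss decay at a faster rate for the two heavier-tailed cases above. This is consistent with the optimality result of [1], whose benchmark is the best schedule. Our analysis does not cover noisy rewards, non-myopic agents or an unknown prior, and the upper bound in Theorem 4.3 needs a doubling tail.

## Appendix A. Proof of Lemma 3.1

Let $Y_n$ be the first entry of stack $n$ that is at least $\mu$, and let $Y=\max_nY_n$. Under a schedule, agent $n$ never reads past $Y_n$, so every realized reward is at most $Y$. For $0\le x\le1-\mu$,
$$\mathbb P(Y<1-x)=(1-q(x)/p)^N.$$
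Hence the failure probability is at least $(1-q/p)^N$. Also $R/(T+1)\ge\mathbb E(1-Y)$, which is the integral in (3).

Conversely, block communication for the first $\Delta$ slots. As $\Delta\to\infty$, all agents reach their $Y_n$ within this window with probability tending to one. They all earn $Y$ once the observations are published. Taking $T/\Delta\to\infty$ approaches both bounds. ∎

## Appendix B. Proofs of Lemma 3.2 and Proposition 3.3

**Lemma 3.2.** Let $\mathcal F_t$ be the agent's information when she chooses in slot $t$. She can repeat her best option or pick a fresh one, so
$$\mathbb E[r_t\mid\mathcal F_t]\ge m_t.\tag{9}$$
In particular, $r_t=1$ almost surely when $m_t=1$, so $D_t$ is well defined. Both $m_t$ and $D_t$ are $\mathcal F_t$-measurable, and
$$(1-m_{t+1})D_{t+1}=(1-r_t)D_t.$$
By (9), $(1-m_t)D_t$ is a nonnegative supermartingale starting at $1-\mu$.

Let $\tau$ be the first slot with $D_t\ge e^z$. Optional stopping gives
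$$\mathbb E[1-m_\tau;\ \tau\le T]\le(1-\mu)e^{-z}.\tag{10}$$
The reward of a fresh option is independent of everything that precedes the trial, and $m_t\ge\mu$. Applying (9) on the event $\{\tau\le t\}\in\mathcal F_t$, we obtain
$$\begin{aligned}
\mathbb E(\mu-X)^+\cdot\mathbb P(\tau\le t,\ \text{her option in slot $t$ is fresh})
&\le\mathbb E[(m_t-r_t)^+;\ \tau\le t]\\
&\le\mathbb E[(r_t-m_t)^+;\ \tau\le t]\\
&=\mathbb E[m_{t+1}-m_t;\ \tau\le t].
\end{aligned}$$
Summed over $t\le T$, the right side telescopes to at most the left side of (10). ∎

**Proposition 3.3.** Let $G_n$ be the event that stack $n$ has a prefix of bad entries whose cost $Z^-$ exceeds $z$. These events are independent, so $G=\bigcap_nG_n$ has probability $e^{-Ng^-(z)}$.

Suppose that $G$ occurs and the mechanism does not fail. Consider the first slot $t$ in which a good option is tried, and an agent $n$ who tries one. That option is fresh, so she has already read her whole bad prefix.

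If she read its $j$-th entry in slot $s$, then $\max_{i\le j}X_{n,i}\le m_{s+1}<1$. That slot therefore contributed a factor of at least $e^{B_j-A_j}$ to $D_t$, where $A_j$ and $B_j$ are computed from her stack. All other factors are at least 1, so $D_t>e^z$.

Each fresh option is good with probability $q$, independently of the past. By Lemma 3.2, the probability that some agent tries a good fresh option while $D_t\ge e^z$ is at most $NqKe^{-z}$. Subtracting this from $\mathbb P(G)$ gives (4). ∎

## Appendix C. Proof of Proposition 4.1

**The release rule.** Suppose that recommendations are followed. An agent who is waiting, or who knows a good option, has best reward above $\mu$ and receives no message. She therefore exploits. It follows that an agent with no good option has read her stack exactly in her planned slots, and that $\sigma=\min_ih_i$ whenever this minimum is at most $H$.

Let $\xi$ be the uniform variable on $(0,1)$ used in step 3. Fix an agent $n$ and define
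$$\sigma_n=\min_{i\ne n}h_i,\qquad U_n=S(\sigma_n)+\xi\,\bigl(S(\sigma_n-1)-S(\sigma_n)\bigr).$$
Since $\mathbb P(\sigma_n>t)=S(t)$, the variable $U_n$ is uniform on $(0,1)$. It is independent of stack $n$.

Let $Q_n$ be the first good entry of the agent $i\ne n$ with the lexicographically smallest pair $(h_i,i)$. The first good entry of a stack is independent of the number and values of the entries before it. Hence $Q_n$ has mean $\bar r$ and is independent of the pair consisting of $U_n$ and stack $n$.

Suppose that agent $n$ is due in slot $t<H$. Then $h_n>t$, so $\sigma\le t$ if and only if $\sigma_n\le t$. In that case $U=U_n$ and the stored reward is $Q_n$. Furthermore, if $U_n>e^{-t}$, then (6) gives $S(\sigma_n-1)>S(t)$, so $\sigma_n\le t$. Thus she is sent to the stored option exactly when $U_n>e^{-t}$.

**Incentives.** Let $m$ be her best reward and let $s=t-d(m)$ be her previous planned slot. Apart from uninformative labels, her information consists of the stack entries she has read and the event $U_n\le e^{-s}$. Given this information, the recommended option is fresh with probability $e^{-t}/e^{-s}=e^{-d(m)}$. Its expected reward is
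$$\bar r-e^{-d(m)}(\bar r-\mu)>\max\{m,\mu\},$$
by (5). Every other choice yields at most $\max\{m,\mu\}$.

**Performance.** No good option is found before slot $H$ with probability $\mathbb P(h_n>H)^N\le S(H)\le e^{-H}$. Otherwise everyone earns at least $1-\varepsilon$ from slot $H$ on. This gives (7).

**The sufficient condition.** By (A2), $\bar r-(1-\varepsilon)\ge\kappa\varepsilon/2$. Hence $\bar r-m\ge\frac\kappa2(1-m)$ for all $m<1-\varepsilon$, and
$$d(m)\le\ln\frac1{1-m}+C.$$
It follows that $s_{n,k}\le Z^+_{k-1}$, computed from stack $n$. If $h_n>t$, the first good entry has planned slot at least $t$, so the bad entries before it have cost $Z^+>t-1$. Therefore $S(t)\le e^{-(N-1)g^+(t-1)}$. ∎

## Appendix D. Proof of Lemma 4.2

Since $q\le p<1$, we have $\lambda\le\lambda_0:=-\ln(1-p)$. For $a>0$, let $\tau_a=\min\{j:A_j\ge a\}$. By (A1), $\mathbb E'\tau_a$ stays bounded as $\varepsilon\to0$ with $a$ fixed. For every $\varepsilon$, the law of $A_1$ under $\mathbb P'$ is stochastically dominated by that of $\ln\frac1{1-X}$ given $X<1$.

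**Inequality (8).** The $B_j$ are nondecreasing, so $Z_k/k$ is nondecreasing. Thus $\nu(sz)\le\lceil s\nu(z)\rceil\le s\nu(z)+1$. Jensen's inequality gives
$$e^{-g(sz)}\ge e^{-\lambda}\,\mathbb E'e^{-s\lambda\nu(z)}\ge e^{-\lambda-sg(z)}.$$

**Part 1.** By Jensen's inequality,
$$\frac{g(z)}\lambda\ge-\frac1{\lambda_0}\ln\mathbb E'e^{-\lambda_0\nu(z)}.$$
By the stochastic domination, $\nu(z)\to\infty$ in probability, uniformly in $\varepsilon$. So the right side tends to infinity.

Every cost from index $\tau_a$ on is at least $a$, so $\nu(z)\le\tau_a+z/a$. Hence
$$g(z)\le\lambda\,\mathbb E'\nu(z)\le\lambda\,(\mathbb E'\tau_a+z/a).\tag{11}$$
Since $a$ is arbitrary, $g(z)/(\lambda z)\to0$.

In the remaining parts, fix $\eta\in(0,1/2)$. A tilde marks a quantity computed from the sequence $A_{\tau+1},A_{\tau+2},\dots$ that follows a stopping index $\tau$. This sequence has the original law and is independent of $\tau$.

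**Part 2.** Take $\tau=\tau_{C/\eta}$. Then
$$B_{\tau+j}\ge\max\{\tilde B_j,C/\eta\}\ge\frac{\tilde B_j+C}{1+\eta},$$
so $\nu(z/(1+\eta))\le\tau+\tilde\nu^+(z)$. Independence and Jensen's inequality give
$$g\bigl(z/(1+\eta)\bigr)\le\lambda\,\mathbb E'\tau+g^+(z).$$
By (8), $g(z)\le(1+\eta)g^+(z)+O_\eta(\lambda)$. Part 1 makes the last term negligible, and $\eta$ is arbitrary.

**Part 3.** Put $u=2\lambda_0/\eta$. By the stochastic domination, we can choose $a>0$, independently of $\varepsilon$, so that
$$\mathbb E'\exp\bigl(u(\mathbf 1\{A_1>a\}-\eta)\bigr)\le1.$$
Let $J_k=\#\{j\le k:A_j>a\}$ and $W=\sup_{k\ge0}(J_k-\eta k)$. The maximal inequality for the nonnegative supermartingale $e^{u(J_k-\eta k)}$ gives $\mathbb P'(W>w)\le e^{-uw}$. Consequently,
$$\mathbb E'e^{\lambda W/\eta}\le\frac1{1-\lambda/(2\lambda_0)}\le e^{\lambda/\lambda_0}.\tag{12}$$

Take $\tau=\tau_{a/\eta}$. Whenever $A_{\tau+j}\le a$,
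$$B_{\tau+j}-A_{\tau+j}\ge(1-\eta)B_{\tau+j}\ge(1-\eta)\tilde B_j.$$
There are $k-\tilde J_k$ such indices $j\le k$. Since $\tilde B_j$ is nondecreasing and all other costs are nonnegative,
$$Z^-_{\tau+k}\ge(1-\eta)\,\tilde Z_{k-\tilde J_k}.$$
As $k-\tilde J_k\ge(1-\eta)k-\tilde W$, this yields
$$\nu^-\bigl((1-\eta)z\bigr)\le\tau+1+\frac{\tilde\nu(z)+\tilde W}{1-\eta}.\tag{13}$$

By Hölder's inequality,
$$e^{-g(z)}\le\Bigl(\mathbb E'e^{-\lambda(\nu(z)+W)/(1-\eta)}\Bigr)^{1-\eta}\Bigl(\mathbb E'e^{\lambda W/\eta}\Bigr)^{\eta}.$$
Combining this with (12), (13) and the independence of $\tau$, we get
$$g^-\bigl((1-\eta)z\bigr)\le\lambda(\mathbb E'\tau+1)+\frac{g(z)+\eta\lambda/\lambda_0}{1-\eta}.$$
Replace $z$ by $z/(1-\eta)$ and apply (8). Then $g^-(z)\le(1-\eta)^{-2}g(z)+O_\eta(\lambda)$, and Part 1 finishes the proof. ∎

## Appendix E. Proof of Theorem 4.3

Throughout, $\varepsilon$ is sufficiently small and $z$ is sufficiently large.

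**(a)** By Part 3 of Lemma 4.2, $Ng^-(z)\le(1-\eta/2)z$. Also $Nq\le N\lambda\le Ng(z)\le z$. Proposition 3.3 gives
$$\mathbb P(\text{failure})\ge e^{-(1-\eta/2)z}-Kze^{-z}>e^{-z}.$$

**(b)** By Part 1 and $\lambda\le\lambda_0$, we have $z/g(z)\to\infty$. Hence $N-1\ge(1+\eta/2)z/g(z)$. We verify that $(N-1)g^+(t-1)\ge t$ for all $1\le t\le\lceil z\rceil$.

Choose $\zeta\in(0,1)$ with $(1-\zeta)^3(1+\eta/2)\ge1$. By Part 2, there is a constant $t_0$ such that, for all $t\ge t_0$ and all small $\varepsilon$,
$$g^+(t-1)\ge(1-\zeta)g(t-1)\qquad\text{and}\qquad t-1\ge(1-\zeta)t.$$
For $t_0\le t\le\lceil z\rceil$, apply (8) with $s=z/(t-1)$, and then Part 1:
$$\frac{g^+(t-1)}t\ge(1-\zeta)^2\,\frac{g(t-1)}{t-1}\ge(1-\zeta)^2\,\frac{g(z)-\lambda}z\ge(1-\zeta)^3\,\frac{g(z)}z\ge\frac1{N-1}.$$
For $t<t_0$, Part 1 gives
$$(N-1)g^+(t-1)\ge(N-1)\lambda\ge\lambda z/g(z)\ge t_0.$$
Proposition 4.1 now applies. ∎

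## Appendix F. Proofs of Corollaries 5.1–5.3

All three priors are regular, so the main task is to estimate $g$. Besides (11), we use the following bound, valid for every integer $k\ge1$:
$$g(z)\ge1-\mathbb E'e^{-\lambda\nu(z)}\ge(1-e^{-\lambda k})\,\mathbb P'(B_k\le z/k).\tag{14}$$
It holds because $B_k\le z/k$ implies $\nu(z)>k$.

**Corollary 5.1.** Here $\lambda\sim q$. Put $w=\min\{z,1/q\}$ and $\ell=(\ln w)/\beta$. We show that $g(z)\sim\lambda z/\ell$. Fix $\eta\in(0,1)$.

For the upper estimate, take $a=(1-\eta)\ell$. Then $q(e^{-a})=\Theta(w^{-(1-\eta)})$, while $q\le1/w$. Thus $\mathbb E'\tau_a=O(w^{1-\eta})=o(z/\ell)$, and (11) gives
$$g(z)\le(1+o(1))\frac{\lambda z}{(1-\eta)\ell}.$$

For the lower estimate, there are two cases.

- Suppose $z\ge q^{-(1-\eta)}$. Every cost is below $\ln(1/\varepsilon)=\beta^{-1}\ln(1/q)+O(1)\le\ell/(1-\eta)+O(1)$. So $\nu(z)\ge(1-\eta-o(1))z/\ell$ on every path, and $g(z)\ge(1-\eta-o(1))\lambda z/\ell$.
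- Suppose $z<q^{-(1-\eta)}$, so that $w=z$. Take $k=\lfloor z/\ell\rfloor$. Then $\mathbb P'(B_k>\ell)=O(k/z)=o(1)$ and $\lambda k\to0$. By (14), $g(z)\ge(1-o(1))\lambda z/\ell$.

Since $\eta$ is arbitrary, Theorem 4.3 gives $N^*\sim\ell/q$. Lemma 3.1 gives $N^{\rm sch}$. ∎

**Corollary 5.2.** Let $z\to\infty$ with $0\le\varepsilon\le e^{-z^{2/3}}$, so that $\lambda\to\ln\frac1{1-q_0}$.

For $a=\sqrt{\lambda z/\beta}$, we have $\varepsilon=o(e^{-a})$, and hence $\mathbb P'(A_1\ge a)=\Omega(e^{-\beta a})$. On this event $\nu(z)\le z/a+1$. Therefore
$$e^{-g(z)}=\Omega\bigl(e^{-\beta a-\lambda z/a}\bigr)=\Omega\bigl(e^{-2\sqrt{\beta\lambda z}}\bigr).$$
Conversely, $\nu(z)=k$ implies $B_k>z/k$, which has probability $O(ke^{-\beta z/k})$. Therefore
$$e^{-g(z)}\le e^{-\lambda z}+\sum_{k\le z}O\bigl(ke^{-\beta z/k-\lambda k}\bigr)=O\bigl(z^2e^{-2\sqrt{\beta\lambda z}}\bigr).$$
So $g(z)\sim\sqrt{cz}$, and the threshold in Theorem 4.3 is $(1+o(1))\sqrt{z/c}$.

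We apply the theorem four times, each time with a suitably smaller value of its parameter $\eta$.

- Part (b) with $\varepsilon=0$ and $z=(1-\eta)cN^2$ gives $\rho_N\le e^{-z}$, by (7) with $T\to\infty$.
- Part (a) with $z=(1+\eta)cN^2$ and $\varepsilon=e^{-z^{2/3}}$ gives $\rho_N\ge e^{-z-z^{2/3}}$, by (1).
- If $N\ge(1+\eta)\sqrt{(\ln T)/c}$, part (b) with $\varepsilon=0$ and $z=\ln T$ gives $R\le\ln T+3$.
- If $N\le(1-\eta)\sqrt{(\ln T)/c}$, part (a) with $z=(1-\eta)\ln T$ and $\varepsilon=e^{-z^{2/3}}$ gives $R\ge T^{\eta-o(1)}$.

Finally, for every small $x>0$, (3) gives
$$x\,(1-q(x)/p)^N\le\rho_N^{\rm sch}\le(1-q_0/p)^N.$$
Since $q(x)\to q_0<p$ as $x\to0$, both claims about schedules follow. ∎

**Corollary 5.3.** Take $\varepsilon=e^{-z}$. Then $\lambda\sim1/z$ and $\mathbb P'(A_1\ge\sqrt z)\sim z^{-1/2}$. Inequality (11) with $a=\sqrt z$ gives $g(z)=O(z^{-1/2})$. Inequality (14) with $k=\lfloor\sqrt z\rfloor$ gives $g(z)=\Omega(z^{-1/2})$. The threshold $z/g(z)$ is therefore $\Theta(z^{3/2})$.

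Put $z=bN^{2/3}$. For a small constant $b$, Theorem 4.3(b) and (7) give $\rho_N\le2e^{-z}$. For a large constant $b$, Theorem 4.3(a) and (1) give $\rho_N\ge e^{-2z}$.

For schedules, substituting $x=e^{-a}$ in (3) gives
$$\rho_N^{\rm sch}=\int_{\ln\frac1{1-\mu}}^\infty e^{-a}\Bigl(1-\frac1{p(1+a)}\Bigr)^N da.$$
The ranges $a\le\sqrt N$ and $a>\sqrt N$ each contribute at most $e^{-\Omega(\sqrt N)}$. The interval $[\sqrt N,\sqrt N+1]$ contributes at least $e^{-O(\sqrt N)}$. ∎
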